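# SHARP STRONG GAUSSIAN APPROXIMATIONS OF THE PRODUCT-LIMIT PROCESS FOR STRONG MIXING LIFETIMES AND SLOWLY MIXING CENSORING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We approximate the product-limit process of dependent censored data by a single two parameter Gaussian process. If the strong mixing coefficients of the lifetimes and of the censoring times are $O(k^{-a})$, $a>1$, and $O(k^{-b})$, $b>0$, the almost sure error is $n^{1/\kappa-1/2}$ up to logarithms, where $\kappa=\min(1+a,2+2b)$. This exponent is optimal for every pair $(a,b)$, and it is attained even when the empirical process of the observations admits no continuous approximation. The bound holds in weighted form far into the tail. Under superpolynomial mixing it replaces the known rate $(\log n)^{-\lambda}$ by $n^{-1/2+o(1)}$ on compact intervals, and it yields the exact exponent on the whole half-line. Laws of the iterated logarithm and an approximation of the quantile process follow.

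## 1. Introduction and Preliminaries

Survival times recorded in sequence are often dependent, and the mechanism that censors them may have a much longer memory than they do. Let $X_1,X_2,\dots$ be nonnegative lifetimes with distribution function $F$, and let $Y_1,Y_2,\dots$ be nonnegative censoring times with distribution function $G$. The data are
$$Z_i=X_i\wedge Y_i,\qquad \delta_i=I(X_i\le Y_i).$$
A bar denotes a survival function, so the distribution function $H$ of $Z_i$ satisfies $\bar H=\bar F\bar G$. We write $\tau_F,\tau_H$ for the right endpoints of $F,H$, and $\Lambda=-\log\bar F$. With
$$N_n(t)=\sum_{i\le n}I(Z_i\le t,\delta_i=1),\qquad R_n(t)=\sum_{i\le n}I(Z_i>t),$$
the Nelson–Aalen and product-limit (PL) estimators are
$$\widehat\Lambda_n(t)=\int_0^t\frac{dN_n(s)}{R_n(s-)},\qquad 1-\widehat F_n(t)=\prod_{s\le t}\bigl(1-\Delta\widehat\Lambda_n(s)\bigr).$$
Our subject is the pair of processes $Z_{n1}=\sqrt n(\widehat\Lambda_n-\Lambda)$ and $Z_{n2}=\sqrt n(\widehat F_n-F)$.

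For independent data, Burke, Csörgő and Horváth (1981, 1988) and Major and Rejtő (1988) constructed strong Gaussian approximations. The rate for a two parameter process is $n^{-1/2}(\log n)^2$ on $[0,T]$, $T<\tau_H$. Csörgő (1996) obtained approximations up to large order statistics, and Gill (1983) studied weak convergence on the whole line.

Under strong mixing, Berkes and Philipp (1977) and Dhompongsa (1984) approximated the ordinary empirical process at a logarithmic rate, and Cai (1998) linearized the PL estimator. Building on this, Fakoor and Nakhaee Rad (2008) stated approximations of $Z_{n1}$ and $Z_{n2}$ with rate $(\log n)^{-\lambda}$, when both sequences have mixing coefficients
$$O\bigl(\exp\{-(\log k)^{1+\nu}\}\bigr),\qquad \nu>0. \tag{1.1}$$
Dedecker, Merlevède and Rio (2013, 2014) obtained polynomial rates for empirical processes under summable coefficients of absolute regularity type. Their best rate is $n^{-1/6}$ up to logarithms. More recently, Li and Wu (2026) found optimal rates for partial sums of fixed dimension under physical dependence. Dedecker, Kroll, Merlevède and Wendler (2026) proved weak convergence of weighted empirical processes under geometric strong mixing.

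Let $Q(p)=\inf\{t:F(t)\ge p\}$ and $Q_n(p)=\inf\{t:\widehat F_n(t)\ge p\}$. When $F$ has a density $f$, the PL-quantile process is $\rho_n(p)=\sqrt n f(Q(p))[Q(p)-Q_n(p)]$. For mixing censored data, Ould-Saïd and Sadki (2005) gave a Bahadur representation, and Fakoor and Nakhaee Rad (2008) stated an approximation of $\rho_n$, again with rate $(\log n)^{-\lambda}$.

Our purpose is to determine how the rate depends on each of the two sequences and on their tails. The two sequences turn out to enter differently. The resulting rate cannot in general be obtained by first approximating the empirical process of $(Z_i,\delta_i)$; see Remark 2.

**Definition 1.** *For $\sigma$-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal A$, $B\in\mathcal B$. The mixing coefficients of a sequence $(\xi_i)$ are*
$$\alpha(k)=\sup_j\alpha\bigl(\sigma(\xi_i:i\le j),\sigma(\xi_i:i\ge j+k)\bigr).$$
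*The sequence is strongly mixing if $\alpha(k)\to0$.*

**Assumptions.**

(1) $(X_i)$ is stationary and strongly mixing with coefficients $\alpha_1(k)$, and $F$ is continuous.

(2) $(Y_i)$ is stationary, strongly mixing with coefficients $\alpha_2(k)$, and independent of $(X_i)$, and $G$ is continuous.

(3) $\alpha_1(k)=O(k^{-a})$ for some $a>1$.

No rate is imposed on $\alpha_2$. We state the results in Section 2 and prove them in Section 3.

## 2. Main Results

For $s,t<\tau_H$, with both sequences extended stationarily to $i\in\mathbb Z$, put
$$M_i(t)=I(Z_i\le t,\delta_i=1)-\Lambda(t\wedge Z_i),\qquad \zeta_i(t)=\int_0^t\frac{dM_i}{\bar H},\qquad \Gamma(s,t)=\sum_{k\in\mathbb Z}E\zeta_0(s)\zeta_k(t).$$
Let $K(t,n)$ denote a mean zero Gaussian process, continuous in $t$, with
$$EK(s,n)K(t,n')=\min(n,n')\,\Gamma(s,t),$$
and set $B(t,n)=K(t,n)/\sqrt n$. The existence of $K$ is checked in Section 3. The covariance $\Gamma$ may be degenerate. Finally, define
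$$m_n=\min\Bigl\{m\in\mathbb N:\ \sum_{k\ge m}\alpha_1(k)+\alpha_2(m^2)\le \frac{m^2}{n}\Bigr\},\qquad \varepsilon_n=\frac{m_n(\log n)^{10}}{\sqrt n},$$
and $\mathcal T_n=\{t\ge0:\ n\bar H(t)\ge m_n^2(\log n)^{10}\}$.

**Theorem 1.** *Under Assumptions (1)–(3), the data and the process $B$ can be defined on one probability space so that*
$$\sup_{t\in\mathcal T_n}\bar H(t)\,|Z_{n1}(t)-B(t,n)|=O(\varepsilon_n)\quad a.s., \tag{2.1}$$
$$\sup_{t\in\mathcal T_n}\bar G(t)\,|Z_{n2}(t)-\bar F(t)B(t,n)|=O(\varepsilon_n)\quad a.s. \tag{2.2}$$

**Remark 1.** Let $\kappa=\min(1+a,2+2b)$. In each case below, $\mathcal T_n$ eventually contains any fixed interval $[0,T]$ with $T<\tau_H$.

| Order of $\alpha_1(k)$ | Order of $\alpha_2(k)$ | Order of $\varepsilon_n$ |
|---|---|---|
| geometric | geometric | $n^{-1/2}(\log n)^{11}$ |
| (1.1) | (1.1) | $n^{-1/2}\exp\{C(\log n)^{1/(1+\nu)}\}$ |
| $k^{-a}$, $a>1$ | $k^{-b}$, $b>0$ | $n^{1/\kappa-1/2}(\log n)^{10}$ |
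| $k^{-a}$, $a>1$ | $(\log k)^{-20-2\lambda}$, $\lambda>0$ | $(\log n)^{-\lambda}$ |

We have not optimized the powers of the logarithm. The power of $n$ cannot be improved, as the next theorem shows.

**Theorem 2.** *For all $a>1$ and $b>0$ there are a model satisfying Assumptions (1)–(3) with $\alpha_2(k)=O(k^{-b})$, and a point $T<\tau_H$, such that under every coupling of the data with $B$,*
$$\limsup_{n\to\infty}\ n^{1/2-1/\kappa}(\log n)^{1/2}\sup_{t\le T}|Z_{n2}(t)-\bar F(t)B(t,n)|>0\quad a.s.$$

**Remark 2.** In the model used when $\kappa=2+2b$, the empirical process $n^{-1/2}(R_n-n\bar H)$ infinitely often has a jump of order at least $n^{1/(1+b)-1/2}$. No continuous process approximates it to a smaller order, and for $b<1$ this order diverges. The PL process of the same data is nevertheless within $n^{1/(2+2b)-1/2}(\log n)^{10}$ of a Gaussian process.

On the whole half-line the rate is decided by the tails. Put
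$$\theta=\limsup_{t\uparrow\tau_F}\frac{\log\bar G(t)}{\log\bar F(t)}\in[0,\infty],\qquad \gamma^*=\frac1{1+\theta}-\frac12,$$
and read $\bar F(t)B(t,n)$ as $0$ for $t\ge\tau_F$.

**Theorem 3.** *Let Assumptions (1)–(3) hold.*

*(i) If $\theta<1$ and $\alpha_1(k)+\alpha_2(k)=O(k^{-c})$ for every $c$, as is the case under (1.1), then for every $\gamma<\gamma^*$,*
$$\sup_{t\ge0}|Z_{n2}(t)-\bar F(t)B(t,n)|=O(n^{-\gamma})\quad a.s.$$

*(ii) For any $\theta$, any $\gamma>\gamma^*$ and any mean zero Gaussian processes $W_n$ defined jointly with the data, $n^\gamma\sup_{t\ge0}|Z_{n2}(t)-W_n(t)|$ is not bounded in probability.*

**Remark 3.** Theorem 1 of Fakoor and Nakhaee Rad (2008) is stated with an unweighted supremum over $t\ge0$. Part (ii), applied for instance with $\bar G=\bar F^2$, shows that some restriction is necessary. Their Gaussian process is also built from the numbers at risk alone. The uncensored counts contribute at the same order, and $\Gamma$ includes them.

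**Corollary 1.** *If Assumptions (1)–(3) hold, $\varepsilon_n=O(1)$ and $T<\tau_H$, then*
$$\limsup_{n\to\infty}\frac{\sup_{t<T}|Z_{n2}(t)|}{\sqrt{2\log\log n}}=\sup_{t<T}\bar F(t)\sqrt{\Gamma(t,t)}\quad a.s.$$
*Under the conditions of Theorem 3(i), this also holds for $T=\tau_F$.*

The last theorem concerns quantiles. Under (1.1) it gives the rate $n^{-1/4+\epsilon}$ for every $\epsilon>0$.

**Theorem 4.** *Let Assumptions (1)–(3) hold with $\varepsilon_n=O(1)$. Let $0<p_0\le p_1<1$ and $G(Q(p_1))<1$, and suppose that $F$ has a positive Lipschitz density near $[Q(p_0),Q(p_1)]$. Then*
$$\sup_{p_0\le p\le p_1}|\rho_n(p)-(1-p)B(Q(p),n)|=O\bigl(\varepsilon_n+n^{-(a-1)/(4a)}\log n\bigr)\quad a.s.$$

## 3. Proofs

Throughout, $n$ is large, $L=\log n$, $m=m_n$, $\bar\alpha(l)=\sum_{k\ge l}\alpha_1(k)$ and $\alpha_1(0)=1$. Constants $C,c>0$ may change from line to line and never depend on $n$ or on a dimension. Symbols introduced in a proof are local to it. The sequence $m_n$ is nondecreasing and $O(\sqrt n)$, and
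$$\bar\alpha(m)+\alpha_2(m^2)\le m^2/n,\qquad \alpha_1(2m)\le m/n. \tag{3.1}$$
We use the following known facts.

**(a)** If $\xi$ is a bounded, $\mathcal B$-measurable variable with values in a Hilbert space, then $E|E(\xi|\mathcal A)-E\xi|\le C\alpha(\mathcal A,\mathcal B)\|\xi\|_\infty$, with $C$ absolute. This is the covariance inequality of Dehling and Philipp (1982), applied to $\xi$ and the direction of $E(\xi|\mathcal A)-E\xi$. Also, the mixing coefficients of $(X_i,Y_i)$ are at most $\alpha_1+\alpha_2$ (Bradley, 2007, Theorem 6.2).

**(b)** Let $S$ be a sum of Hilbert-valued martingale differences bounded by $h$, whose conditional second moments sum to at most $v$. Then $P(|S|\ge x)\le2\exp\{-x^2/(2v+2hx/3)\}$ (Pinelis, 1994).

**(c)** If $\chi_j\ge0$ are adapted and $E_k\sum_{j>k}\chi_j\le v$ for all $k$, then $\|\sum\chi_j\|_\lambda\le\lambda(v+\|\max\chi_j\|_\lambda)$ for $\lambda\ge1$. If a continuous adapted increasing process $A$ has $A_0=0$ and $E_t(A_\infty-A_t)\le v$ for all $t$, then $E_0A_\infty^k\le k!\,v^k$. These are Garsia's lemma and the energy inequality (Dellacherie and Meyer, 1982, Chapter VI).

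**(d)** Given a joint law of $(\omega,W)$ on Polish spaces, $W$ can be realized as a function of $\omega$ and an independent uniform variable (Kallenberg, 2002, Theorem 6.10). In particular, let $(S,S')$ be centered and square integrable, and let $W\sim N(0,\operatorname{Cov}S)$. From $W$ and fresh randomness we can draw $W'$ so that $(W,W')$ is centered Gaussian with the covariance of $(S,S')$. We call this *Gaussian replacement*. It preserves independence from previously given variables.

Theorem 1 rests on four lemmas. The first is a coupling that does not depend on the dimension. We embed a sum in a Brownian filtration and work with its quadratic variation, as Eldan, Mikulincer and Zhai (2020) do for independent vectors. We end with a Gaussian completion of the kind used by Belloni and Oliveira (2018). In between, the increments are rescaled so that their quadratic variation stays below a fixed matrix.

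**Lemma 1.** *Let $\lambda\ge2$ and $N\le e^\lambda$. Let $\omega_0,\dots,\omega_N$ be random elements of Polish spaces with*
$$\alpha\bigl(\sigma(\omega_i:i\le j),\sigma(\omega_i:i\ge j+2)\bigr)\le1/N\quad\text{for all }j.$$
*For $1\le j\le N$ let $U_j$ be a centered $\mathbb R^d$-valued function of $\omega_j$ with $|U_j|\le1$, and let $U_j=0$ for $j>N$. With $E_j=E(\cdot\,|\,\omega_0,\dots,\omega_j)$, put*
$$\Delta_j=(E_j-E_{j-1})(U_j+U_{j+1}),\qquad S=\sum_{j=1}^N\Delta_j,\qquad \Sigma=\operatorname{Cov}S.$$
*There is $W\sim N(0,\Sigma)$, independent of $\omega_0$, such that for every set $\mathcal U$ of at most $e^\lambda$ vectors of norm at most one,*
$$P\Bigl(\max_{u\in\mathcal U}|u^T(S-W)|>C\lambda^4\Bigr)\le C\lambda^{-2},$$
*where $C$ is absolute.*

**Proof.** For matrices, $|\cdot|$ is the Hilbert–Schmidt norm, $\preceq$ is the positive semidefinite order, and a scalar stands for that multiple of the identity. Put $s=64\lambda^2$.

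Take a Brownian motion independent of $\omega_0$. Generate $\omega_j$ from $\omega_0,\dots,\omega_{j-1}$ and the Brownian increment over $[j-1,j]$. Let $E_t$ denote conditioning on $\omega_0$ and the Brownian path up to time $t$. On functions of the $\omega_i$ this agrees with the previous $E_j$.

The martingale $S_t=E_tS$ is continuous. Let $A_j=\langle S\rangle_j-\langle S\rangle_{j-1}$, so that $E_{j-1}A_j=E_{j-1}\Delta_j\Delta_j^T$. Since $|\Delta_j|\le4$, fact (c) gives
$$E_{j-1}\exp(\operatorname{tr}A_j/32)\le2. \tag{3.2}$$

*Step 1: the remaining covariance.* Let $V_j=E_j\sum_{i>j}\Delta_i\Delta_i^T$, which is zero for $j\ge N$, and let $\Theta_i=U_i(\Delta_{i-1}+\Delta_i)^T$. Since $E_{i-1}\Delta_i\Delta_i^T=E_{i-1}(U_i+U_{i+1})\Delta_i^T$,
$$V_j=E_j\Bigl[U_{j+1}\Delta_{j+1}^T+\sum_{i\ge j+2}\Theta_i\Bigr]. \tag{3.3}$$
Writing $\epsilon_i=E_{i-2}U_i$ and expanding $\Delta_{i-1}+\Delta_i$, we find
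$$E_{i-2}\Theta_i=E_{i-2}\bigl[U_i(U_{i-1}+U_i+U_{i+1})^T\bigr]-\epsilon_iE_{i-2}(U_{i-1}+U_i)^T-E_{i-2}\bigl[U_i\epsilon_{i+1}^T\bigr].$$
Hence (a) gives $E|E_{i-3}\Theta_i-E\Theta_i|\le C/N$. The matrix $\Xi=\sum_{i=3}^N(E_{i-3}\Theta_i-E\Theta_i)$ therefore satisfies $E|\Xi|\le C$. By (3.3),
$$V_j-E_{j-1}V_j=\nu_j+(E_j-E_{j-1})\Xi,$$
where
$$\nu_j=(E_j-E_{j-1})\bigl[(U_{j+1}+U_{j+2})\Delta_{j+1}^T+U_{j+2}\Delta_{j+2}^T\bigr],\qquad |\nu_j|\le24. \tag{3.4}$$
Let $\Xi'$ and $\Xi''$ be the symmetric and antisymmetric parts of $\Xi$, and put $\varrho_j=(E_j-E_{j-1})\Xi''$. As $V_j$ is symmetric, $-\varrho_j$ is the antisymmetric part of $\nu_j$. Thus $|\varrho_j|\le24$.

Set $\widetilde V_j=V_j-E_j\Xi'$. By (3.3), $|\widetilde V_0-\Sigma|\le24$. Moreover,
$$\mu_j:=\widetilde V_j-\widetilde V_{j-1}+A_j=(A_j-E_{j-1}A_j)+\nu_j+\varrho_j \tag{3.5}$$
is a symmetric martingale difference.

Let $\sigma$ be the first $j\in\{0,\dots,N\}$ with $|E_j\Xi|>s$ or $\operatorname{tr}A_j\ge s$, where $A_0=0$. Put $\sigma=N+1$ if there is no such $j$. Doob's inequality and (3.2) give
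$$P(\sigma\le N)\le C\lambda^{-2}. \tag{3.6}$$
Sums over $j\le\sigma$ below are restricted to $1\le j\le N$.

*Step 2: a square function.* Fix $u$ with $|u|\le1$ and $y\ge s$, and put $w_j=(V_{j-1}+y)^{-1}u$. For every vector $w$,
$$|A_jw|^2\le s\,w^TA_jw+(\operatorname{tr}A_j)^2I(\operatorname{tr}A_j>s)|w|^2.$$
Together with (3.2), (3.4) and (3.5), this yields
$$E_{j-1}|\mu_jw_j|^2\le Cs\,w_j^T(V_{j-1}-E_{j-1}V_{j+2})w_j+Cy^{-2}\bigl(N^{-1}+E_{j-1}|\varrho_j|^2\bigr).$$
Let $\phi_j=u^T(V_j+y)^{-1}u\in[0,1/y]$. The formula $\phi_j=\max_w\{2u^Tw-w^T(V_j+y)w\}$ shows that
$$w_j^T(V_{j-1}-V_{j+2})w_j\le\phi_{j+2}-\phi_{j-1}.$$
The right sides telescope to at most $3/y$. By orthogonality and the definition of $\sigma$, we also have $E_k\sum_{k<j\le\sigma}|\varrho_j|^2\le(2s+24)^2$. Consequently
$$E_k\sum_{k<j\le\sigma}|\mu_jw_j|^2\le Cs/y.$$
Since $N\le e^\lambda$, (3.2) gives $\|\max_j|\mu_jw_j|^2\|_\lambda\le C\lambda^2/y^2$. By (c),
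$$\Bigl\|\sum_{j\le\sigma}|\mu_j(V_{j-1}+y)^{-1}u|^2\Bigr\|_\lambda\le C\lambda s/y. \tag{3.7}$$

Now let $\Omega_j=V_{j-1}+s$ and $J_j(x)=x(\Omega_j+x)^{-1}$, so that $J_j'(x)=\Omega_j(\Omega_j+x)^{-2}$. Define
$$\Psi_j=\int_0^\infty J_j(x)\,\mu_j\,J_j'(x)\,dx.$$
Then $E_{j-1}\Psi_j=0$, and integrating $(J_j\mu_jJ_j)'$ gives $\Psi_j+\Psi_j^T=\mu_j$.

The spectrum of $\Omega_j$ lies in $[s,s+16N]$. With the substitution $y=s+x$, we obtain
$$b_j:=|\Omega_j^{-1/2}\Psi_j^Tu|\le\int_s^\infty\min\Bigl(\frac1{\sqrt y},\frac{\sqrt{s+16N}}y\Bigr)|\mu_j(V_{j-1}+y)^{-1}u|\,dy.$$
Put $\mathcal B=\sum_{j\le\sigma}b_j^2$. Minkowski's inequality and (3.7) give
$$\|\mathcal B\|_\lambda\le C\lambda s\,\{2+\log(1+16N/s)\}^2\le C\lambda^5. \tag{3.8}$$

*Step 3: rescaling.* Start from $P_0=\Sigma+4s$ and $\Pi_0=1$. For $1\le j<\sigma$ define
$$P_j^-=P_{j-1}-A_j,\qquad T_j=1+\Psi_j(P_j^-)^{-1},\qquad P_j=T_jP_j^-T_j^T,\qquad \Pi_j=\Pi_{j-1}T_j^{-1}.$$
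Expanding the product gives $P_j=P_j^-+\mu_j+\Psi_j(P_j^-)^{-1}\Psi_j^T$. Hence
$$P_j=\widetilde V_j+(P_0-\widetilde V_0)+\sum_{i\le j}\Psi_i(P_i^-)^{-1}\Psi_i^T. \tag{3.9}$$
By induction, $P_j\succeq V_j+2s$ and $P_j^-\succeq\Omega_j$ for $j<\sigma$. In particular all the inverses exist. The construction does not involve $u$, and it gives
$$\Pi_jP_j\Pi_j^T+\sum_{i\le j}\Pi_{i-1}A_i\Pi_{i-1}^T=P_0. \tag{3.10}$$

Put $z_j=\Pi_j^Tu$, $e_j=z_j-u$ and
$$\mathcal E_j=e_j^TP_je_j+\sum_{i\le j}e_{i-1}^TA_ie_{i-1}.$$
Substitute $e=z-u$ in this expression. The part quadratic in $z$ is constant by (3.10). Since $P_jz_j=(P_j^-+\Psi_j)z_{j-1}$, the mixed part has increment $-2u^T\Psi_jz_{j-1}$. The part quadratic in $u$ has increment $2u^T\Psi_ju+u^T\Psi_j(P_j^-)^{-1}\Psi_j^Tu$. Therefore $\mathcal E_0=0$ and
$$\mathcal E_j-\mathcal E_{j-1}\le-2u^T\Psi_je_{j-1}+b_j^2,\qquad 1\le j<\sigma.$$

Let $\mathcal E^*=\max_{j<\sigma}\mathcal E_j$, taken to be zero if $\sigma=0$. This variable is bounded, by (3.9), (3.10) and the stopping rule. The variables $I(j\le\sigma)u^T\Psi_je_{j-1}$ are martingale differences of absolute value at most $b_j\sqrt{\mathcal E^*}$. Burkholder's inequality, whose constant in $L^\lambda$ is at most $C\lambda$, gives
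$$\|\mathcal E^*\|_\lambda\le C\lambda\|\mathcal E^*\|_\lambda^{1/2}\|\mathcal B\|_\lambda^{1/2}+\|\mathcal B\|_\lambda.$$
By (3.8), it follows that
$$\|\mathcal E^*\|_\lambda\le C\lambda^7. \tag{3.11}$$

*Step 4: the Gaussian vector.* Let $\tau$ be the minimum of $\sigma\wedge N$ and the first time at which the trace of the bracket accumulated in the current unit interval reaches $s$. Put
$$\widetilde S=\int_0^\tau\Pi_{\lceil t\rceil-1}\,dS_t.$$
If $1\le\sigma\le N$, the bracket of $S$ on $[\sigma-1,\tau]$ is $\preceq s\preceq P_{\sigma-1}$. Thus (3.10) shows that $\langle\widetilde S\rangle\preceq P_0$ in all cases. With an independent standard normal vector $\xi$, set
$$W_0=\widetilde S+(P_0-\langle\widetilde S\rangle)^{1/2}\xi.$$
The variable $\exp(iv^T\widetilde S+\tfrac12v^T\langle\widetilde S\rangle v)$ is the terminal value of a bounded martingale starting at one. Hence $E_0e^{iv^TW_0}=e^{-v^TP_0v/2}$ for all $v$. So $W_0\sim N(0,P_0)$, and $W_0$ is independent of $\omega_0$.

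On $\{\sigma>N\}$, the error $u^T(W_0-S)$ is the sum of two terms. The first is $\int_0^\tau e_{\lceil t\rceil-1}^TdS_t$, whose bracket is at most $\mathcal E^*$. The second is conditionally centered normal, and by (3.9) and (3.10) its variance is
$$z_N^TP_Nz_N\le2\mathcal E^*+2u^TP_Nu\le2\mathcal E^*+12s+2\mathcal B.$$
By (3.8), (3.11) and Markov's inequality, both bounds are at most $C\lambda^7$ outside an event of probability $2e^{-2\lambda}$. The exponential inequality for continuous martingales and the normal tail bound now give
$$P\bigl(|u^T(W_0-S)|>C\lambda^4,\ \sigma>N\bigr)\le Ce^{-2\lambda}.$$
Gaussian replacement provides $W\sim N(0,\Sigma)$ with $W_0-W\sim N(0,4s)$. A union bound over $\mathcal U$, together with (3.6), proves the inequality. Fact (d) transfers $W$ to the original space. $\square$

Call $\xi_i=\varphi_i(X_i,Y_i)$ *conditionally centered* if $E\varphi_i(X_i,y)=0$ for every $y$. Let $\mathcal H_i$ be generated by $(X_j)_{j\le i}$ and the entire sequence $Y=(Y_j)$. If $|\varphi_i|\le1$, then (a), applied given $Y$, yields
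$$E|E(\xi_{i+k}|\mathcal H_i)|\le C\alpha_1(k),\qquad |E(\xi_i^T\xi_{i+k}|Y)|\le C\alpha_1(k). \tag{3.12}$$
A block of $m^2$ such terms thus has size about $m$, whatever $Y$ does. This is why $\alpha_2$ enters $m_n$ only at lag $m^2$.

**Lemma 2.** *Let $\xi_i$, $n<i\le2n$, be conditionally centered vectors in $\mathbb R^d$ with $|\varphi_i|\le1$, and let $T$ be their sum. Let $\mathcal U$ consist of at most $n^{C}$ vectors of norm at most one. There is $W\sim N(0,\operatorname{Cov}T)$, independent of $(X_i,Y_i)_{i\le n}$, such that*
$$P\Bigl(\max_{u\in\mathcal U}|u^T(T-W)|>CmL^5\Bigr)\le CL^{-2}.$$

**Proof.** Suppose that $k$ consecutive terms are cut into blocks of length $l$, the last possibly shorter, with sums $\eta_j$. Let $(\mathcal A_j)$ be a filtration with $\mathcal A_j$ contained in $\mathcal H_i$, where $i$ is the end of block $j$. Blocks with $j\le0$ are obtained by continuing the partition to the left. Expanding the square and using (3.12), we get
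$$E\Bigl|\sum_jE(\eta_j|\mathcal A_{j-2})\Bigr|^2\le2\sum_j\|\eta_j\|_\infty\sum_{j'\ge j}E|E(\eta_{j'}|\mathcal A_{j-2})|\le Ck\bar\alpha(l). \tag{3.13}$$

We first show that any sum $\eta$ of at most $2m^2$ consecutive terms satisfies
$$E(|\eta|-x)_+^2\le Cm^4/n,\qquad x=C_1mL, \tag{3.14}$$
if $C_1$ is large. Cut $\eta$ into at most $m$ blocks $\eta_j$ of length $2m$, and let $\mathcal A_j$ be the full $\sigma$-field $\mathcal H_i$ at the end of block $j$. By (3.13) and (3.1), the sum of the $E(\eta_j|\mathcal A_{j-2})$ has second moment at most $Cm^4/n$.

For $j$ of fixed parity, the variables $\eta_j-E(\eta_j|\mathcal A_{j-2})$ are martingale differences bounded by $4m$. Let $v$ be the sum of their conditional second moments. We have $E(|\eta_j|^2|Y)\le Cm$. Applying (a) to $|\eta_j|^2$ given $Y$, we get $v\le C_2m^2+w$, where $w\geq0$ and
$$Ew\le Cm^3\alpha_1(2m)\le Cm^4/n.$$
Stop this martingale just before the accumulated conditional second moment exceeds $2C_2m^2$. The discarded part has second moment at most $E[vI(v>2C_2m^2)]\le2Ew$. By (b), the stopped part exceeds $ym$ in norm with probability at most $2e^{-cy}$, for $y\ge1$. Integrating this tail proves (3.14).

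Now cut $(n,2n]$ into $N=\lceil n/(2m^2)\rceil\le Cn/m^2$ blocks of length $2m^2$, with sums $T_j$. Let $\omega_j$ be the pairs $(X_i,Y_i)$ in block $j$, and let $\omega_0=(X_i,Y_i)_{i\le n}$. The mixing coefficient in Lemma 1 is at most $\min(1/4,m^2/n)\le1/N$.

Let $\pi$ be the radial projection onto the ball of radius $x$. Apply Lemma 1 with $\lambda=CL$ and $U_j=(\pi T_j-E\pi T_j)/(2x)$. With $r_j=T_j-2xU_j$ and $r_{N+1}=0$,
$$T-2xS=E_0T_1+\sum_{j\ge2}E_{j-2}T_j+\sum_j(E_j-E_{j-1})(r_j+r_{j+1}).$$
Each of the three terms has second moment at most $Cm^2$. This follows from (3.12) for the first, from (3.13) for the second, and from orthogonality and (3.14) for the third. Thus $E|T-2xS|^2\le Cm^2$.

Lemma 1 approximates $2xS$ on $\mathcal U$ within $CxL^4$. Gaussian replacement for the pair $(2xS,T)$ and Chebyshev's inequality finish the proof. $\square$

We next record some properties of $\zeta_i$. Put $\psi=-\log\bar H$, so that $d\Lambda\le d\psi$, and let $\eta_i(t)=\bar H(t)\zeta_i(t)$. Since $E\Lambda(t\wedge y\wedge X_i)=F(t\wedge y)$, the variables $M_i(t)$, $\zeta_i(t)$ and $\eta_i(t)$ are conditionally centered. The process $\zeta_i$ is the difference of two nonnegative increasing processes, each bounded by $1/\bar H(t)$ and each with mean $\Lambda(t)$. Hence, for $s<t<\tau_H$,
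$$|\eta_i|\le1,\qquad d\eta_i=dM_i-\eta_i\,d\psi,\qquad E|\zeta_i(t)-\zeta_i(s)|\le2\{\psi(t)-\psi(s)\}. \tag{3.15}$$

For a real conditionally centered sequence $\xi_i=\varphi(X_i,Y_i)$ with $|\varphi|\le h$, (3.12) and Assumption (3) give
$$\sum_{k\in\mathbb Z}|E\xi_0\xi_k|\le C\sum_{k\ge0}\min\{hE|\xi_0|,h^2\alpha_1(k)\}\le Ch^{1+1/a}(E|\xi_0|)^{1-1/a}.$$
So the series $\Gamma$ converges absolutely and is a covariance function, and
$$\operatorname{Var}\{K(t,1)-K(s,1)\}\le C\bar H(t)^{-1-1/a}\{\psi(t)-\psi(s)\}^{1-1/a}. \tag{3.16}$$
If $\delta=H(t)-H(s)$, then (3.15) also gives $E|\eta_0(t)-\eta_0(s)|\le2\delta+2\delta\psi(s)\le C\sqrt\delta$. By Kolmogorov's criterion, $K$ has a continuous version, and for some $\beta>0$ the process $\widetilde K=\bar HK$ satisfies
$$E\sup_{|H(t)-H(s)|\le\delta}|\widetilde K(t,1)-\widetilde K(s,1)|\le C\delta^\beta,\qquad 0<\delta\le1. \tag{3.17}$$

The next two lemmas use the same grid. Let $s_x=\min\{t\ge0:\psi(t)=x\}$. Let $\ell=\lceil C_0L\rceil$, with $C_0$ so large that $2^\ell\ge16n^3$ and $2^{\beta\ell}\ge n^2$. For $0\le k<\ell$, the $k$th *stratum* is $(s_k,s_{k+1}]$. Let $\mathcal D_k$ consist of its subintervals
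$$(s_{k+(j-1)2^{-l}},\,s_{k+j2^{-l}}],\qquad 0\le l\le\ell,\quad 1\le j\le2^l.$$
Those with $l=\ell$ are called *cells*. We write $g(J)$ for the increment of a function $g$ over an interval $J$.

**Lemma 3.** *The process $K$ can be constructed so that*
$$\sup_{t<\tau_H}\bar H(t)\Bigl|\sum_{i=1}^n\zeta_i(t)-K(t,n)\Bigr|=O(m_nL^9)\quad a.s.$$

**Proof.** We begin with a martingale approximation in the manner of Gordin (1969). Fix $t$, write $E_i=E(\cdot|\mathcal H_i)$, and set
$$d_i^{(l)}=\sum_{k=0}^{l-1}(E_i-E_{i-1})\eta_{i+k},\qquad g_i=\sum_{k=1}^{l-1}E_i\eta_{i+k}.$$
Then $\eta_i-d_i^{(l)}=g_{i-1}-g_i+E_{i-1}\eta_{i+l-1}$. Expanding the square as in (3.13), we obtain
$$\Bigl\|\sum_{i=1}^r(\eta_i-d_i^{(l)})\Bigr\|_2\le2l+C\sqrt{r\bar\alpha(l)}.$$
Dividing by $\sqrt r$ and letting $r\to\infty$ shows that $\|d_0^{(l)}-d_0^{(l')}\|_2\le C\sqrt{\bar\alpha(l)}$ for $l'>l$. The $L^2$ limits $d_i(t)$ are stationary martingale differences, and the last display holds with $d_i$ in place of $d_i^{(l)}$, for every $l$. It follows that $Ed_0(s)d_0(t)=\bar H(s)\bar H(t)\Gamma(s,t)$. Taking $l=m$ gives
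$$\Bigl\|\sum_{i=1}^r\{\eta_i(t)-d_i(t)\}\Bigr\|_2\le Cm,\qquad r\le n,\quad t<\tau_H. \tag{3.18}$$

Let $n$ be a power of two, and put $S(t,r)=\sum_{n<i\le r}\eta_i(t)$ for $n<r\le2n$. To each $i$ attach the vector with coordinates $I(i\in A)\eta_i(J)$, where $A$ ranges over the dyadic blocks of integers in $(n,2n]$ and $J$ over $\bigcup_{k<\ell}\mathcal D_k$. By (3.15), $\eta_i$ has variation at most $3$ on each stratum. So this vector has norm at most $CL^{3/2}$.

For a grid point $t$, the set $(n,r]\times(0,t]$ is a disjoint union of at most $CL^2$ rectangles $A\times J$. Thus $S(t,r)$ is the inner product of the sum of our vectors with a fixed vector of norm at most $CL$. Lemma 2 gives a Gaussian family with the covariance of $(S(t,r))$ that is within $CmL^{15/2}$ of it on the grid, outside an event of probability $CL^{-2}$.

Apply Gaussian replacement to the families $S(t,r)$ and $\sum_{n<i\le r}d_i(t)$. By (3.18), this costs at most $Cm\sqrt L$ outside an event of probability $1/n$. Then extend from the grid by (d). We obtain a process $K^*(t,r)$, distributed as $\widetilde K(t,r)-\widetilde K(t,n)$ and independent of $(X_i,Y_i)_{i\le n}$, such that with probability at least $1-CL^{-2}$,
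$$|S(t,r)-K^*(t,r)|\le CmL^{15/2} \tag{3.19}$$
for all grid points $t$ and all $n<r\le2n$.

Three observations extend (3.19) to every $t<\tau_H$.

- By (3.17), outside an event of probability $C/n$, every $K^*(\cdot,r)$ oscillates by at most one on each closed cell and on $[s_\ell,\tau_H)$.
- By (3.15), $S(t,r)+2n\psi(t)$ is nondecreasing in $t$. On a cell $(t',t'']$ we therefore have $S(t',r)-1\le S(t,r)\le S(t'',r)+1$.
- Outside an event of probability $1/n$, all $\bar H(Z_i)$, $n<i\le2n$, are at least $n^{-2}$. For $t\ge s_\ell$ we then have $|\eta_i(t)|\le\bar H(t)/\bar H(Z_i)\le1/n$, so $|S(t,r)|\le1$.

By (d), realize each $K^*$ as a function of $(X_i,Y_i)_{i\le2n}$ and its own independent uniform variable. It is then independent of the processes built for smaller powers of two. Concatenating these processes, after an independent initial segment, defines $\widetilde K$ and hence $K$. The Borel–Cantelli lemma applies along $n=2^j$. Summing (3.19) over the $O(L)$ dyadic blocks proves the lemma. $\square$

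The remaining task is to linearize the estimators. The empirical distribution of the $Y_i$ may converge slowly, and it is handled by a dyadic form of the argument of Young (1936).

**Lemma 4.** *Let $\bar\zeta_n=n^{-1}\sum_{i=1}^n\zeta_i$. Almost surely, for all large $n$ and all $t\in\mathcal T_n$,*
$$|\widehat\Lambda_n(t)-\Lambda(t)-\bar\zeta_n(t)|+\Bigl|\frac{\widehat F_n(t)-F(t)}{\bar F(t)}-\bar\zeta_n(t)\Bigr|\le\frac{Cm_nL^{10}}{n\bar H(t)}.$$

**Proof.** Let $n$ be a power of two, and consider sample sizes $r\in(n,2n]$. On stratum $k$ write $f=\bar F(s_k)$, $g=\bar G(s_k)$ and $h=fg=e^{-k}$. Only the $O(L)$ strata with
$$nh\ge m^2L^{10}/2 \tag{3.20}$$
can meet $\mathcal T_r$. For a right-continuous function $v$ on $[s_k,s_{k+1}]$, define
$$\|v\|^2=v(s_k)^2+\sum_{J\in\mathcal D_k}v(J)^2,\qquad \|v\|_+=1+\|v\|.$$
This Euclidean seminorm is at most $C\sqrt L$ times the sum of $|v(s_k)|$ and the total variation of $v$. On the stratum put
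$$M=\sum_{i=1}^r\{M_i-M_i(s_k)\},\qquad D=R_r-r\bar H.$$

*Step 1: the sizes of $M$ and $D$.* For a stationary vector sequence $\xi_i$ adapted to a stationary filtration $(\mathcal A_i)$, and any $l\geq1$,
$$E\max_{r\le2n}\Bigl|\sum_{i=1}^r\xi_i\Bigr|\le C\sqrt{nl\,E|\xi_0|^2}+2nE|E(\xi_l|\mathcal A_0)|. \tag{3.21}$$
To see this, write $\xi_i-E(\xi_i|\mathcal A_{i-l})$ as a sum of $l$ orthogonal martingale differences. Apply Doob's inequality at each lag, and then the Cauchy–Schwarz inequality.

Split $D=D'+D''$, where
$$D'(t)=\sum_{i=1}^rI(Y_i>t)\{I(X_i>t)-\bar F(t)\},\qquad D''(t)=\bar F(t)\sum_{i=1}^r\{I(Y_i>t)-\bar G(t)\}.$$
The summands of $M$ and $D'$ are conditionally centered, and their squared seminorms have mean at most $CLh$. For them use (3.21) with $\mathcal A_i=\mathcal H_i$ and $l=2m$. The summands of $D''$ have seminorm at most $C\sqrt Lf$ and mean squared seminorm at most $CLf^2g$. For them use the filtration of $(Y_i)$ and $l=m^2$. By (a), (3.1) and (3.20),
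$$E\max_r(\|M\|+\|D'\|)\le C\sqrt{Lnmh},\qquad E\max_r\|D''\|\le Cfm\sqrt{Lng}.$$

We need a second bound for $M$. Its $i$th summand vanishes unless $Y_i>s_k$. By (a), applied given $Y$, the expected inner product of summands $i$ and $j$ is at most $CLg\,\alpha_1(|i-j|)$ in absolute value. The Rademacher–Menshov argument, which cuts $[1,r]$ into dyadic blocks, then gives
$$E\max_r\|M\|\le CL^{3/2}\sqrt{ng}.$$

Apply Markov's inequality with a factor $L^3$, sum over the strata, and use the Borel–Cantelli lemma. Almost surely, for all large dyadic $n$, all $r\in(n,2n]$ and all strata satisfying (3.20),
$$\|M\|_+\le CL^{9/2}\min(\sqrt{nmh},\sqrt{ng}),\qquad \|D\|_+\le CL^{7/2}(\sqrt{nmh}+fm\sqrt{ng}). \tag{3.22}$$
Pair each term in the bound for $D$ with the corresponding term in the minimum. Since $fg=h$, we get
$$\|M\|_+\|D\|_+\le CL^8nmh. \tag{3.23}$$

*Step 2: the remainder on one stratum.* Let $v$ be $M$ or $D$. It is the difference of a monotone step function and a continuous monotone function that changes by at most $2n2^{-\ell}$ on a cell. Its variation on a cell $J$ therefore satisfies $\operatorname{TV}(v,J)\le|v(J)|+4n2^{-\ell}$. Hence
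$$\sum_{\text{cells }J}\operatorname{TV}(v,J)^2\le\|v\|_+^2,\qquad \sup|v|\le C\sqrt L\,\|v\|_+. \tag{3.24}$$
In particular, $\sup|D|\le CL^4m\sqrt{nh}\le Cnh/L$. So $R_r\ge r\bar H/2$ on the stratum.

The function $\phi=1/R_r-1/(r\bar H)=-D/\{r\bar H(r\bar H+D)\}$ thus satisfies $|\phi|\le C|D|/(nh)^2$ and
$$|\phi(t)-\phi(s)|\le C(nh)^{-2}\bigl\{|D(t)-D(s)|+|\psi(t)-\psi(s)|\sup|D|\bigr\}.$$
Consequently both $\|\phi\|$ and the Euclidean norm of the oscillations of $\phi$ over the closed cells are at most $C\sqrt L(nh)^{-2}\|D\|_+$.

Fix $t$ in the stratum and let $M^t=M(\cdot\wedge t)$. At each level at most one interval is cut by $t$, so (3.24) gives $\|M^t\|\le CL\|M\|_+$. Let $J',J''$ be the left and right children of an interval $J\in\mathcal D_k$ that is not a cell. Then
$$\sum_{\text{cells }J}\phi(\inf J)M^t(J)=\phi(s_k)M^t((s_k,s_{k+1}])+\sum_{J\text{ not a cell}}\phi(J')M^t(J'').$$
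By the Cauchy–Schwarz inequality, this has absolute value at most $\|\phi\|\,\|M^t\|$. The left side differs from $\int\phi(s-)\,dM^t(s)$ by at most the sum over cells of the oscillation of $\phi$ times $\operatorname{TV}(M,J)$. Using (3.23) and (3.24), we conclude that
$$\Bigl|\int_{(s_k,t]}\phi(s-)\,dM(s)\Bigr|\le\frac{CL^{3/2}\|D\|_+\|M\|_+}{(nh)^2}\le\frac{CL^{19/2}m}{nh}. \tag{3.25}$$
Integration by parts, (3.22) and (3.24) also give
$$\Bigl|\int_{(s_k,t]}\frac{dM}{r\bar H}\Bigr|\le CL^5\sqrt{\frac m{nh}},\qquad \sum_{s_k<s\le t}\{\Delta\widehat\Lambda_r(s)\}^2\le\frac{CL^9m}{nh}. \tag{3.26}$$

*Step 3: summation.* For $t\in\mathcal T_r$ we have $R_r(t)>0$, and so
$$\widehat\Lambda_r(t)-\Lambda(t)-\bar\zeta_r(t)=\sum_{i=1}^r\int_0^t\phi(s-)\,dM_i(s).$$
The bounds (3.25) and (3.26) grow geometrically in $k$. They may therefore be summed over strata, with $h$ replaced by $\bar H(t)$. This proves the assertion for $\widehat\Lambda_r$.

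By (3.26) and (3.20), the jumps of $\widehat\Lambda_r$ up to $t$ are at most $1/2$. Hence $y=-\log\{1-\widehat F_r(t)\}-\Lambda(t)$ differs from $\widehat\Lambda_r(t)-\Lambda(t)$ by at most the sum of the squared jumps. It follows that
$$|y-\bar\zeta_r(t)|+y^2\le\frac{CmL^{10}}{n\bar H(t)}\le C.$$
Finally, $\{\widehat F_r(t)-F(t)\}/\bar F(t)=1-e^{-y}=y+O(y^2)$. $\square$

**Proof of Theorem 1.** Multiply the bound of Lemma 4 by $\sqrt n\,\bar H(t)$ and apply Lemma 3. Since $\bar H/\bar F=\bar G$, this gives both (2.1) and (2.2). $\square$

**Proof of Theorem 2.** We use sequences with rare long runs. Slowly mixing examples serve a similar purpose in Dedecker, Merlevède and Rio (2014).

Fix $c>0$. Let $(l_j)_{j\in\mathbb Z}$ be i.i.d. positive integers with $P(l_j\ge l)=l^{-1-c}$. Independently, let $(\xi_j)$ be i.i.d. and uniform on a given interval. Put
$$j(i)=\min\{j\le i:j+l_j>i\},\qquad V_i=\xi_{j(i)}.$$
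Since $El_0<\infty$, this defines a stationary sequence with uniform marginals.

The variables $(V_i)_{i\le0}$ depend only on $(l_j,\xi_j)_{j\le0}$. Unless $j+l_j>k$ for some $j\le0$, the variables $(V_i)_{i\ge k}$ coincide with fixed functions of $(l_j,\xi_j)_{j\ge1}$. The exceptional event has probability $O(k^{-c})$. Thus $(V_i)$ has mixing coefficients $O(k^{-c})$.

The event $\{j(i)=i\}$ depends only on $(l_j)_{j<i}$ and has probability $\prod_{l\ge2}(1-l^{-1-c})>0$. By the ergodic theorem, it occurs for a set of $i$ of positive density. Also, $P(l_i\ge i^{1/(1+c)})$ is of order $1/i$. Lévy's conditional Borel–Cantelli lemma now gives the following property. For any fixed subinterval, almost surely there are infinitely many $j$ such that $V$ takes a single value in that subinterval throughout $[j,j+j^{1/(1+c)})$.

*The case $\kappa=1+a$.* Take $X=V$, with $c=a$ and marginals uniform on $[0,1]$. Let the $Y_i$ be i.i.d. uniform on $[1,2]$, and let $T=1/2$. Then $\widehat F_n$ is the empirical distribution function of the $X_i$. For infinitely many $n=2j$, the process $Z_{n2}$ has a jump in $(0,T)$ of size at least $j^{1/(1+a)}/\sqrt{2j}$. Since $\bar FB(\cdot,n)$ is continuous, the error is at least half of this.

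*The case $\kappa=2+2b$.* Take $Y=V$, with $c=b$ and marginals uniform on $[0,3]$. Let the $X_i$ be i.i.d. uniform on $[1,2]$, and let $T=3/2$. Observations censored before time $1$ do not change the estimator. Hence, for infinitely many $j$, the function
$$r\mapsto r\{\widehat F_r(T)-F(T)\}$$
is linear on $[j,j+j^{1/(1+b)})$.

On the other hand, $W(r)=\bar F(T)K(T,r)$ is a nondegenerate Gaussian random walk, because $\Gamma(T,T)=E\zeta_0(T)^2>0$. Put $l=\lfloor j^{1/(1+b)}/(10\log j)\rfloor$. For large $j$, the interval contains $\lceil2\log j\rceil$ consecutive windows of length $2l$. The second differences $W(r+2l)-2W(r+l)+W(r)$ over these windows are independent. For a small constant $c_0>0$, each is at most $c_0\sqrt l$ in absolute value with probability at most $1/e$.

The probability that all of them are this small is at most $j^{-2}$. So almost surely, for every large $j$, one of them exceeds $c_0\sqrt l$ in absolute value. Second differences of a linear function vanish. For infinitely many $j$ there is therefore $r\in[j,2j]$ with
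$$\sqrt r\,|Z_{r2}(T)-\bar F(T)B(T,r)|\ge c_0\sqrt l/4.$$
This proves the theorem. The same runs produce the jumps mentioned in Remark 2. $\square$

**Proof of Theorem 3.** (i) Here $m_n=n^{o(1)}$. Fix $\theta'\in(\theta,1)$ and $\epsilon>0$ with $(1+\theta')(1/2+\epsilon)<1$, and put $\gamma'=1/(1+\theta')-1/2$. We have $\bar G\ge c\bar F^{\theta'}$, and in particular $\tau_H=\tau_F$.

Choose $T_n$ with $\bar F(T_n)=n^{-(1-\epsilon)/(1+\theta')}$. Then $n\bar H(T_n)\ge cn^\epsilon$, so $T_n\in\mathcal T_n$ for large $n$. By (2.2),
$$\sup_{t\le T_n}|Z_{n2}(t)-\bar F(t)B(t,n)|=O(n^{-\gamma'+\epsilon})\quad a.s.$$

Apply (3.16), with $a>1/\epsilon$, and Kolmogorov's criterion on each interval $[s_k,s_{k+1}]$, $k\ge0$. For every $q$, the oscillation of $K(\cdot,1)$ there has $L^q$ norm at most $C_qe^{k(1+\epsilon)/2}$. Thus $\sup_t\bar H(t)^{1/2+\epsilon}|K(t,1)|$ has all moments. Since $B(\cdot,n)$ has the law of $K(\cdot,1)$, the Borel–Cantelli lemma gives, almost surely for large $n$,
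$$\bar F(t)|B(t,n)|\le Cn^\epsilon\bar F(t)^{1-(1+\theta')(1/2+\epsilon)},\qquad t<\tau_F. \tag{3.27}$$
For $t\ge T_n$ the right side is $O(n^{-\gamma'+3\epsilon})$. For the same $t$, monotonicity of $F$ and $\widehat F_n$ gives
$$|Z_{n2}(t)|\le\sqrt n\,\bar F(T_n)+|Z_{n2}(T_n)|=O(n^{-\gamma'+3\epsilon}).$$
Taking $\theta'$ close to $\theta$ and $\epsilon$ small proves (i).

(ii) There are points $t_j<\tau_F$ and integers $n_j\to\infty$ such that
$$n_j\bar H(t_j)\le1/4,\qquad \sqrt{n_j}\,\bar F(t_j)=n_j^{-\gamma^*+o(1)}.$$
If $\tau_H<\tau_F$, take $t_j=\tau_H$ and $n_j=j$. Otherwise take $t_j\uparrow\tau_F$ along which the upper limit defining $\theta$ is attained, and $n_j=\lfloor1/(4\bar H(t_j))\rfloor$.

Choose $t_j'$ with $\bar F(t_j')=\bar F(t_j)/2$, and write $n=n_j$. With probability at least $3/4$, no observation exceeds $t_j$, and then
$$Z_{n2}(t_j')-Z_{n2}(t_j)=-\sqrt n\,\bar F(t_j)/2.$$
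With probability at least $1/2$, $W_n(t_j')-W_n(t_j)\ge0$. Hence, with probability at least $1/4$, the uniform error is at least $\sqrt n\,\bar F(t_j)/4$. This proves (ii). $\square$

**Proof of Corollary 1.** The process $\bar FK(\cdot,n)$ is a sum of $n$ i.i.d. Gaussian elements of $C[0,T]$. Under the conditions of Theorem 3(i), (3.27) shows that this remains true on the compactified interval $[0,\tau_F]$. By the Gaussian law of the iterated logarithm (Kuelbs and LePage, 1973), the upper limit of its norm divided by $\sqrt{2n\log\log n}$ is $\sup_t\bar F(t)\sqrt{\Gamma(t,t)}$. Theorems 1 and 3 transfer this to $Z_{n2}$. $\square$

**Proof of Theorem 4.** Choose $T\in(Q(p_1),\tau_H)$. By Corollary 1 and the positivity of $f$, almost surely
$$\sup_{p_0\le p\le p_1}|Q_n(p)-Q(p)|\le L/\sqrt n$$
for large $n$. Since $B(\cdot,n)$ is continuous, (2.2) shows that the jumps of $Z_{n2}$ on $[0,T]$ are $O(\varepsilon_n)$. Therefore $\sqrt n\{\widehat F_n(Q_n(p))-p\}=O(\varepsilon_n)$. Taylor's formula and (2.2) give, uniformly in $p$,
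$$\rho_n(p)=\sqrt n\{p-F(Q_n(p))\}+O(L^2/\sqrt n)=\bar F(Q_n(p))B(Q_n(p),n)+O(\varepsilon_n).$$

By (3.16), near $[Q(p_0),Q(p_1)]$ the increments of $\bar FB(\cdot,n)$ have standard deviation at most $C|t-s|^{(a-1)/(2a)}$. Dudley's entropy bound and Gaussian concentration show that, with probability at least $1-n^{-2}$, all increments there over distances at most $L/\sqrt n$ are bounded by
$$C\sqrt L\,(L/\sqrt n)^{(a-1)/(2a)}\le Cn^{-(a-1)/(4a)}L.$$
The Borel–Cantelli lemma and $\bar F(Q(p))=1-p$ complete the proof. $\square$
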